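# Shallow score-based generative models trade the curse of dimensionality for a curse of the Barron norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cole and Lu proposed that score-based generative models (SGMs) succeed in high dimension because the score inherits the low complexity of the log-density. We determine how much is inherited when the log-density relative to the standard Gaussian is a two-layer network of Barron norm $B$. In every dimension, each coordinate of the score at time $t$ can be approximated to accuracy $\epsilon$ by a two-layer network of width $\epsilon^{-O(1+Be^{-2t})}$. For large $B$ and $t\gtrsim1/B$, width $\epsilon^{-\Omega(Be^{-2t})}$ is necessary, whatever the activation and the weights. One more hidden layer reduces the width to $\epsilon^{-2-o(1)}$. We also prove that noisy gradient descent on the denoising loss attains the two-layer exponent up to a constant factor. At fixed accuracy, it learns the distribution from a number of samples polylogarithmic in the dimension, in time polynomial in the dimension.

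## 1 Introduction

An SGM generates data by reversing a noising process (Song et al., 2021). The reversal requires the scores of the noised distributions, which are learned by neural networks. Accurate scores give accurate samples under weak assumptions (S. Chen et al., 2023; Benton et al., 2024). The remaining difficulty is to explain why a network of reasonable size can learn a score in high dimension.

Cole and Lu (2024) offered an explanation for densities of the form
$$p(x)\propto\exp\big(-|x|^2/2+f(x)\big).\tag{1}$$
If $f$ is a Barron function, that is, a two-layer network of bounded norm, then the score is a composition of a few simple functions. They deduced an estimation rate whose exponent does not depend on the dimension $d$. Their score network has five more layers than $f$, and it is an exact empirical risk minimizer. They asked whether the prefactors can be made polynomial in $d$, whether lower bounds can be proved, and whether gradient descent can be analyzed.

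The extra layers leave the basic principle untested. Does the score of a two-layer log-density itself behave like a two-layer network? We show that it does so only with a loss, and we determine the loss. The dimension disappears from the approximation rate, and $Be^{-2t}$ takes the place in the exponent that $d$ has in classical approximation theory.

### 1.1 Our contributions

1. We approximate the score by two-layer networks of width $\epsilon^{-O(1+Be^{-2t})}$. No constant depends on $d$.
2. We prove a matching lower bound. It is unconditional and holds for arbitrary sums of ridge functions. In particular, a smooth log-density of fixed Barron norm can have a score whose Barron norm is exponential in $d$. A second hidden layer removes the dependence of the exponent on $B$.
3. We analyze a two-layer score network with all parameters trained by noisy gradient descent. For $1/B\lesssim t\le\frac12\log B$, its worst-case score error with $n$ samples is $n^{-\Theta(e^{2t}/B)}$. This gives a guarantee covering approximation, optimization, generalization and sampling.

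### 1.2 Related work

Oko et al. (2023) and M. Chen et al. (2023) bound the score error under smoothness or low-dimensionality assumptions. The closest result on shallow networks is due to F. Liu, Yang and Zhu (2026). They obtain squared score risk $\widetilde O(n^{-(d+3)/(2d+3)})$ for empirical risk minimizers, with constants depending on $d$ and on the target. Our lower bound shows that a shallow approximation rate $m^{-1/2}$ must carry a constant exponential in $d$, even at fixed Barron norm. E and Wojtowytsch (2021) represent solutions of the closely related viscous Hamilton–Jacobi equation with Barron data by deeper networks. Dogariu and Bruna (2026) also study Barron norms of vector fields in generative modeling.

Separations between two and three layers go back to Eldan and Shamir (2016) and Daniely (2017). Venturi et al. (2022) use oscillating product functions, and our final rank argument is in the spirit of Martens et al. (2013) and Safran et al. (2024). The new step is to find such a product, with exponentially small amplitude, inside a score. Our upper bound must control a reciprocal in the Wiener algebra, where inversion has no general norm bound (Nikolski, 1999). One step uses an active subspace, as in Zahm et al. (2022).

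Han et al. (2024) and Strasman et al. (2026) analyze gradient training of overparameterized score networks. Tsipory et al. (2026) study Langevin training without a functional inequality for the Gibbs measure. Our training argument combines several known ideas:

- Fisher-information stationarity (Balasubramanian et al., 2022; K. Liu et al., 2024);
- the sparsity prior of Dalalyan and Tsybakov (2012);
- PAC-Bayes bounds (Zhang, 2006), with the entropy controlled by free-energy decay (Harel et al., 2025).

The sampler follows Conforti et al. (2025).

### 1.3 Notation

We write $\gamma$ for the standard Gaussian measure, $G$ for a vector with law $\gamma$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts such as $C_B$ indicate dependence on parameters. The Wiener norm $\|F\|_W$ is the total variation of the complex measure $\mu$ with $F(x)=\int e^{\mathrm i\omega\cdot x}\mu(d\omega)$. It is submultiplicative and dominates the supremum norm.

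## 2 Background

### 2.1 A primer on SGMs

Let $X_t$ solve $dX_t=-X_t\,dt+\sqrt2\,dW_t$ with $X_0\sim p$, and let $p_t$ be its law. Put $\alpha=e^{-t}$, $\sigma=\sigma_t=\sqrt{1-e^{-2t}}$ and $P_tg(x)=\mathbb E\,g(\alpha x+\sigma G)$. For the density (1),
$$\nabla\log p_t(x)=-x+u_t(x),\qquad u_t=\nabla\log P_te^f.$$
Only the relative score $u_t=(u_{t,j})_j$ has to be learned.

Given samples $X^1,\dots,X^n\sim p$ and independent $\xi^a\sim\gamma$, set $x^a=\alpha X^a+\sigma\xi^a$ and $y^a=x^a-\xi^a/\sigma$. The denoising score matching loss (Vincent, 2011) of the model $-x+u(x)$ is
$$\widehat{\mathcal L}(u)=\frac1n\sum_{a=1}^n|u(x^a)-y^a|^2.$$

Given estimates $\hat u_i$ of $u_{ih}$ for $1\le i\le M$, the sampler draws $Y_M\sim\gamma$ and iterates
$$Y_{i-1}=e^{-h}Y_i+2(1-e^{-h})\hat u_i(Y_i)+\sigma_hG_i.\tag{2}$$
We denote the law of $Y_0$ by $\hat p$.

### 2.2 Neural networks and training

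A two-layer network has one hidden layer, and a three-layer network has two. We train
$$u_\theta(x)=\sum_{i=1}^mv_i\tanh(w_i\cdot x+b_i),\qquad v_i,w_i\in\mathbb R^d.$$
Set $N=nd$, $m=N^7$, $\rho=N^{-20}$ and $\beta=n^{1/4}$. The objective is
$$U(\theta)=\beta\widehat{\mathcal L}(u_\theta)+\mathrm{pen}(\theta),\qquad \mathrm{pen}(\theta)=|v|^2+2\sum_l\log(1+\theta_l^2/\rho^2),$$
where the sum runs over all scalar parameters.

Noisy gradient descent starts from the product law $\pi_0\propto e^{-\mathrm{pen}}$ and iterates
$$\theta\leftarrow\theta-\eta\nabla U(\theta)+\sqrt{2\eta}\,G.\tag{3}$$
It stops at an independent time uniform on $[0,S]$, shortening its last step accordingly. A run *with budget $k$* takes $S=N^{C_1k}$ and $\eta=S^{-C_2}$, for large absolute constants $C_1,C_2$. It uses $N^{O(k)}$ steps.

## 3 Problem and main results

We use the Barron class of Cole and Lu.

**Assumption 1.** The density $p$ has the form (1), where
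$$f(x)=\int a\,(w\cdot x+b)^+\,\mu(da,dw,db),\qquad\int|a|(\|w\|_1+|b|)\,d\mu\le B,$$
$\mu$ is a probability measure, and $B\ge1$.

For $\ell\in\{2,3\}$, let $m_\ell(\epsilon;B,t)$ be the least width with the following property. For every $d$, every such $p$ and every $j$, some $\ell$-layer ReLU network of that width is within $\epsilon$ of $u_{t,j}$ in $L^2(p_t)$. Put
$$\kappa=1+Be^{-2t}.$$

### 3.1 General results

**Theorem 1 (Approximation by two layers).** If $\epsilon\le\epsilon_0(B)$ and $t\ge\epsilon^2$, then $m_2(\epsilon;B,t)\le\epsilon^{-C\kappa}$.

The next result shows that the exponent cannot be improved. A ridge function is any function of one linear form.

**Theorem 2 (Lower bound for two layers).** For each $B\ge1$ and each odd $d\ge3$, there is a smooth bounded $f$ satisfying Assumption 1, and a coordinate $j$, with the following property. Suppose $B\sigma_t^2\ge C$ and $d\ge d_0(B,t)$. If $g$ is a sum of $m$ ridge functions, each in $L^2(p_t)$, then
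$$\|g-u_{t,j}\|_{p_t}\le\exp\Big(-\frac{Cd}{Be^{-2t}}\Big)\quad\Longrightarrow\quad m\ge e^{cd}.$$

Choose $d$ of order $Be^{-2t}\log(1/\epsilon)$. The two theorems then give, for $B\sigma_t^2\ge C$ and $\epsilon\le\epsilon_0(B,t)$,
$$\epsilon^{-cBe^{-2t}}\le m_2(\epsilon;B,t)\le\epsilon^{-C(1+Be^{-2t})}.$$
This loss is specific to two layers.

**Proposition 3 (Approximation by three layers).** For fixed $B$ and $t>0$, we have $m_3(\epsilon;B,t)\le\epsilon^{-2-o(1)}$ as $\epsilon\to0$.

We turn to learning from data.

**Theorem 4 (Score error after training).** Let Assumption 1 hold, and suppose
$$\epsilon\le\epsilon_0(B),\qquad t\ge\epsilon^2,\qquad n\ge\max\{\epsilon^{-C\kappa},\ \log^8d\}.$$
Then the output of (3) with budget $k=\lceil\epsilon^{-6}\rceil$ satisfies
$$\mathbb E\min\{\|u_\theta-u_t\|_{p_t}^2,\ \epsilon^{-2}\}\le\epsilon^2.$$

The trained network has width $(nd)^7$, so Theorem 2 applies to it with $d$ a large multiple of $\log n$. Fix $B,t$ with $B\sigma_t^2\ge C$ and $Be^{-2t}\ge1$. For large $n$, and with $\epsilon=n^{-1/(C\kappa)}$ determining the budget, we obtain
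$$n^{-Ce^{2t}/B}\le\sup_{d\le\exp(n^{1/8})}\ \sup_p\ \mathbb E\min\{\|u_\theta-u_t\|^2_{p_t},1\}\le n^{-ce^{2t}/B}.$$
A lower bound of the same order holds for every method that outputs a two-layer network of width $(nd)^{O(1)}$.

**Proposition 5 (Distribution estimation error).** Let Assumption 1 hold, let $\epsilon\le\epsilon_0(B)$, and let $n\ge\max\{\epsilon^{-CB},\log^8d\}$. Put $h=\epsilon^2$ and $M=\lceil h^{-1}\log(1/\epsilon)\rceil$. Train one network at each time $ih$ as in Theorem 4. Then the sampler (2) satisfies
$$\mathbb E\,\mathrm{TV}(p,\hat p)^2\le C\epsilon^2\log(1/\epsilon).$$
The total number of gradient steps is $(nd)^{O(\epsilon^{-6})}$.

### 3.2 Examples

**A switch coupled to many pairs.** The function in Theorem 2 is explicit. Fix $b,s\in C_c^\infty(\mathbb R)$ such that:

- $b$ is even, $0\le b\le1$, and $b=1$ exactly at $\pm1$;
- $s$ is odd, $|s|\le1$, and $s=1$ on $[1/2,3/2]$.

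With $\varphi(x)=xe^{-x^2/2}$, $A=cB$ and $d=2k+1$, set
$$f(x_0,x,x')=A\,b(x_0)+\frac Ak\,s(x_0)\sum_{i=1}^k\varphi(x_i)\varphi(x_i').\tag{4}$$
The density $dp/d\gamma$ is bounded above and below independently of $d$. Suppose $B\sigma_t^2$ and $Be^{-2t}$ exceed a large constant. By Theorem 2, an approximation bound $K_dm^{-1/2}$ for $u_{t,0}$, valid at all widths $m$, forces $K_d\ge e^{cd}$ for large $d$. Sampling neurons gives such a bound with $K_d$ at most $C_B$ times the Barron norm. Hence the Barron norm of this score is at least $e^{cd}$.

**Gaussian mixtures from restricted Boltzmann machines.** Take
$$f(x)=a\cdot x+\sum_{i\le r}\log(1+e^{w_i\cdot x+b_i}).$$
Then $p$ is a mixture of $2^r$ Gaussians. The softplus is an average of shifted ReLUs, and our upper bounds never use the size of the biases. They therefore apply with $B=\max\{1,\ 2\|a\|_1+\sum_i\|w_i\|_1\}$, for any $r$.

## 4 Conclusion

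The score of a Barron log-density has dimension-free two-layer approximations. Their width exponent is of order $Be^{-2t}$ for $1/B\lesssim t\le\frac12\log B$, and noisy gradient descent attains the corresponding statistical rate.

The results have several limits. The threshold $\epsilon_0(B)$ from our proof is extremely small for large $B$. The lower bound concerns the score, and we do not prove one for the generated law. The exponent for $t\ll1/B$ is not determined. Finally, the degree of the polynomial running time grows with $1/\epsilon$, and we have not optimized it.

## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
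- J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
- M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. ICML, 2023.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
- F. Cole, Y. Lu. Score-based generative models break the curse of dimensionality in learning a family of sub-Gaussian probability distributions. ICLR, 2024.
- G. Conforti, A. Durmus, M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 2025.
- A. Dalalyan, A. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. *J. Comput. Syst. Sci.*, 2012.
- A. Daniely. Depth separation for neural networks. COLT, 2017.
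- E. Dogariu, J. Bruna. Barron optimal transport I: Generative modeling. arXiv:2610.10875, 2026.
- W. E, S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. MSML, 2021.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
- Y. Han, M. Razaviyayn, R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. ICLR, 2024.
- I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. 2025.
- J. Klusowski, A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*, 2018.
- F. Liu, Y. Yang, W. Zhu. Diffusion score estimation with shallow neural networks: Regularity, approximation, and finite-sample rates. arXiv:2610.27206, 2026.
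- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. FOCS, 2024.
- J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. NeurIPS, 2013.
- N. Nikolski. In search of the invisible spectrum. *Ann. Inst. Fourier*, 1999.
- K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- I. Safran, D. Reichman, P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. Preprint, 2024.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- S. Strasman, S. Surendran, S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775, 2026.
- M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
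- L. Venturi, S. Jelassi, T. Ozuch, J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.
- P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
- O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 2022.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.

# Appendix

## A Properties of the score function and process density

After rescaling the neurons,
$$f(x)=\text{const}+\int(w\cdot x+b)^+\,\nu(dw,db),\qquad|w|=1,\tag{5}$$
where $\nu$ is a signed measure of total variation at most $B$. Thus $f$ is $B$-Lipschitz. We use Gaussian concentration in the form $\mathbb Ee^{g(G)}\le e^{\mathbb Eg(G)+\ell^2/2}$ for $\ell$-Lipschitz $g$.

**Lemma 1.** Write $X_0=\alpha X_t+\sigma\Gamma$, and let $\mathbb E_x$ denote conditioning on $X_t=x$. The conditional law of $\Gamma$ is proportional to $e^{f(\alpha x+\sigma g)}\gamma(dg)$. Moreover:

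1. $u_t(x)=\alpha\,\mathbb E_x\nabla f(X_0)=(\alpha/\sigma)\,\mathbb E_x\Gamma$. In particular, $|u_t|\le\alpha B$.
2. $\mathbb E_xe^{a\cdot(\Gamma-\mathbb E_x\Gamma)}\le e^{2B^2|a|^2}$. The same bound holds for $X_0-\mathbb EX_0$, and $|\mathbb EX_0|\le B$.
3. $|\nabla u_{t,j}|\le2B\|\partial_jf\|_\infty/\sigma$.

*Proof.* The conditional law comes from reversibility of the Ornstein–Uhlenbeck process. Differentiation and Gaussian integration by parts give part 1, as well as $\mathbb EX_0=\mathbb E\nabla f(X_0)$.

Consider a probability measure $e^g\gamma$ with $g$ $B$-Lipschitz, and a unit vector $e$. Under this measure,
$$\mathbb E(e\cdot X)^2=1+\mathbb E[(e\cdot X)\partial_eg],$$
so $\mathbb E(e\cdot X)^2\le(1+B)^2\le4B^2$. Every exponential tilt of such a measure is a translate of another one. Hence the log-Laplace transform has Hessian at most $4B^2I$, which proves part 2.

Finally, $\nabla u_{t,j}=(\alpha^2/\sigma)\operatorname{Cov}_x(\partial_jf(X_0),\Gamma)$. Cauchy–Schwarz gives part 3. ∎

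**Lemma 2.** If $|F|\le e^a$ and $\|F\|_\gamma\le e^{-b}$, with $a,b\ge0$, then $\|F\|_{p_t}\le e^{-b+B\sqrt{a+b}}$.

*Proof.* The function $\log(dp_t/d\gamma)$ is $B$-Lipschitz and has nonpositive Gaussian mean. Hölder's inequality and concentration give, for $0<\theta<1$,
$$\log\|F\|_{p_t}\le-b+\theta(a+b)+B^2/(4\theta).$$
Take $\theta=B/(2\sqrt{a+b})$. If this is at least one, use $|F|\le e^a$ instead. ∎

## B High-level proof sketch

### B.1 Proof overview of the approximation bound

The difficulty is division by $P_te^f$. Up to a small relative error, this denominator is a sum of a dimension-free number of exponentials of Barron functions. The reciprocal of the sum is analytic in a strip as a function of the exponents. To accuracy $e^{-L}$, it is therefore a mixture of functions $e^{\mathrm iF}$, where $F$ has Barron norm $O(BL)$. We show that the cost of approximating $e^{\mathrm iF}$ is exponential in the total curvature of $F$. The change of variables $x\mapsto\alpha x$ multiplies curvature by $e^{-2t}$.

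### B.2 Proof overview of the lower bound

For (4), the score has a complex pole in the switch variable. The position of the pole depends on an average over the pairs. An oscillatory integral in the switch variable extracts the residue, which is essentially a product of $k$ phases. The same integral maps ridge functions to ridge functions. A rank argument shows that exponentially many ridge functions are needed to correlate with the product.

### B.3 Proof overview of training

The training diffusion need not mix, but its time average has small Fisher information. With high probability, some neuron has almost zero output weight. If a sparse feature were correlated with the residual, that neuron could move to the feature and grow without crossing a barrier in the loss. Small Fisher information rules this out. Convexity of the loss in the represented function then gives an oracle inequality.

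## C Proofs for approximation

**Lemma 3.** Let $N\ge1$ and $r\le N$. Let $Q\succeq0$ satisfy $\log\det(I+Q)\le N$. Suppose $F$ is entire on $\mathbb C^r$ and
$$|F(x+\mathrm iy)|\le\exp(|x|^2/8+y^\top Qy).$$
Then there is $\tilde F$ with $\|F-\tilde F\|_\gamma\le e^{-N}$ and $\|\tilde F\|_W\le e^{CN}$.

*Proof.* Put $\zeta=\sum_az_a^2$ and $\chi(z)=e^{-\zeta}\sum_{j<J}\zeta^j/j!$, where $J=\lceil CN\rceil$. Take $\tilde F=F\chi$.

For real $x$, the Chernoff bound for a Poisson variable gives $0\le1-\chi(x)\le(17/16)^{-J}e^{|x|^2/16}$. Hence
$$\|F-\tilde F\|_\gamma^2\le(17/16)^{-2J}2^r\le e^{-2N}.$$

Since $\sum_{j<J}|\zeta|^j/j!\le2^Je^{|\zeta|/2}$, we have
$$|\tilde F(x+\mathrm iy)|\le2^J\exp(-3|x|^2/8+y^\top Q'y),\qquad Q'=Q+\tfrac32I.$$
Shift the contour in the Fourier integral and optimize over $y$. This bounds the Fourier transform by $e^{CN}\exp(-\omega^\top Q'^{-1}\omega/4)$. Its integral is at most $e^{CN}(4\pi)^{r/2}(\det Q')^{1/2}\le e^{CN}$. ∎

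The next lemma allows an arbitrarily large linear phase. It also allows large curvature along a subspace of bounded dimension.

**Lemma 4.** Let $K\ge1$ and $N\ge N_0(K)$, and let $V\subset\mathbb R^d$ be a subspace of dimension at most $K$. Let
$$F(x)=\text{const}+\int\psi_\theta(w_\theta\cdot x)\,\mu(d\theta),$$
where $\mu\ge0$ has mass at most $N$. Assume that:

1. $|w_\theta|\le K$ and $\operatorname{dist}(w_\theta,V)\le2$;
2. each $\psi_\theta$ is entire, and $\psi_\theta(0)$, $\psi'_\theta(0)$ are $\mu$-integrable;
3. $|\psi_\theta''(a+\mathrm iy)|\le e^{y^2/2}$ and $|\operatorname{Re}\psi_\theta'(a)|\le1$ for real $a,y$;
4. $\operatorname{Re}F\le N$ on $\mathbb R^d$.

Then there is $\tilde F$ with $\|e^F-\tilde F\|_\gamma\le e^{-N}$ and $\|\tilde F\|_W\le e^{CN}$. The constant $C$ does not depend on $K$.

*Proof.* Let $Q=\int w_\theta w_\theta^\top d\mu$. Splitting each vector along $V$ and $V^\perp$ gives
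$$\log\det(I+Q)\le K\log(1+2NK^2)+8N\le CN.\tag{6}$$
The same argument applies to any measure of mass $O(N)$ on such vectors.

Let $H$ be the span of the eigenvectors of $Q$ with eigenvalue above $2^{-8}$, and let $Q_H$ be the corresponding part of $Q$. By (6), $\dim H\le CN$.

*Step 1: localization.* Put $\chi(z)=e^{-32z^\top Q_Hz}$. Then
$$1=c_Q\int_H\chi(x-x^0)\,dx^0,$$
and (6) gives $c_Q\le e^{CN}$. Restrict the integral to $|x^0|\le C\sqrt N$.

The omitted part is the probability that $x_H$, plus a Gaussian vector on $H$ of covariance at most $4I$, leaves this ball. After multiplication by $e^F$, its $L^2(\gamma)$ norm is at most $e^{-N}/3$ when $C$ is large. A Euclidean ball of radius $R$ has volume at most $e^{\pi R^2}$. So the retained centers have total weight at most $e^{CN}$.

*Step 2: expansion around a center.* Fix $x^0\in H$ and put $z=x-x^0$. With $a_\theta=w_\theta\cdot x^0$, define
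$$\tilde\psi_\theta(\zeta)=\psi_\theta(a_\theta+\zeta)-\psi_\theta(a_\theta)-\mathrm i\zeta\operatorname{Im}\psi_\theta'(a_\theta).$$
Taylor's formula gives $|\tilde\psi_\theta(a+\mathrm iy)|\le2(1+a^2)e^{y^2}$. With $\xi=\operatorname{Im}\nabla F(x^0)$,
$$\chi(z)e^{F(x)}=e^{F(x^0)+\mathrm i\xi\cdot z}\sum_{r\ge0}\frac1{r!}\int T_{\theta_1,\dots,\theta_r}(x)\,d\mu^{\otimes r},\qquad T=\chi(z)\prod_{l\le r}\tilde\psi_{\theta_l}(w_l\cdot z),\tag{7}$$
where $w_l=w_{\theta_l}$.

Let $\Sigma$ equal $32Q$ on $H$ and $I/8$ on $H^\perp$, and put
$$S_r=\sup_ze^{-z^\top\Sigma z}\prod_{l\le r}\big(1+(w_l\cdot z)^2\big).$$
The function $T$ depends only on the projection onto $E=H+\operatorname{span}(w_1,\dots,w_r)$. The vectors $z$ and $x$ have the same component in $H^\perp$. Therefore, for $x,y\in E$,
$$|T(x+\mathrm iy)|\le2^rS_r\exp\Big(|x|^2/8+y^\top\Big(32Q_H+\sum_lw_lw_l^\top\Big)y\Big).\tag{8}$$

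*Step 3: summing the sizes.* A homogeneous polynomial $P$ satisfies $P(z)^2e^{-|z|^2}\le\mathbb EP(G)^2$. Indeed, write $P(z)=\langle M,z^{\otimes r}\rangle$ with $M$ symmetric. Its top Hermite component has squared norm $r!\|M\|^2$, and $|z|^{2r}\le r!e^{|z|^2}$.

Expand the product in $S_r$ over subsets, and apply this inequality after changing variables by $\Sigma^{1/2}$. We obtain
$$\sum_r\frac{8^r}{r!}\int S_r\,d\mu^{\otimes r}\le e^{8N}\,\mathbb E\exp\big(8\,G^\top\Sigma^{-1}QG\big)\le e^{CN}.\tag{9}$$
For the last step, the eigenvalues of $8\Sigma^{-1}Q$ are $\min(1/4,64q)$, where $q$ ranges over the eigenvalues of $Q$. Their sum is at most $CN$ by (6).

By (8), $\|T\|_\gamma\le e^{CN}4^rS_r$. Thus (9) bounds the total contribution of the terms with $r>r_0$, over all retained centers, by $2^{-r_0}e^{CN}$. Choose $r_0=O(N)$ so that this is at most $e^{-N}/3$.

For $r\le r_0$, apply Lemma 3 on $E$ to $T/(2^rS_r)$, with a large multiple of $N$ as its parameter. The determinant hypothesis follows as in (6). The approximants are explicit, so they depend measurably on the parameters. Insert them in (7) and integrate. The factor $e^{\mathrm i\xi\cdot z}$ changes neither norm, and (9) gives both claims. ∎

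**Lemma 5.** If $L\ge L_0(B)$ and $\sigma_t\ge e^{-L}$, there is $\tilde u$ with
$$\|u_{t,j}-\tilde u\|_\gamma\le CBe^{-L},\qquad\|\tilde u\|_W\le e^{C\kappa L}.$$

*Proof.* *Step 1: a coarse denominator.* Put $\eta=e^{-B^2}/6$. Let $V$ be the span of the eigenvectors of $\int ww^\top d|\nu|$ with eigenvalue above $\eta^2/B$. Then $\dim V\le B^2/\eta^2$. By Cauchy–Schwarz, $f$ is $\eta$-Lipschitz along $V^\perp$.

Write $G=G_V+G_\perp$. Form $[G_V]$ by rounding the coordinates of $G_V$ toward zero on a fine grid, and setting it to zero outside a large cube. For every $B$-Lipschitz $g$ on $V$,
$$\big|\mathbb Ee^{g([G_V])}/\mathbb Ee^{g(G_V)}-1\big|\le Be^{B\sqrt{\dim V}}\,\mathbb E\big[|G_V-[G_V]|e^{B|G_V|}\big].$$
Choose the grid and the cube, depending only on $B$, so that the right side is at most $\eta/2$. Let $[G_V]$ take the values $g_1,\dots,g_J$ with probabilities $q_1,\dots,q_J$.

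With an independent $G'\sim\gamma$, define
$$F_a(x)=\mathbb Ef\big(\alpha x+\sigma g_a+\sigma G_\perp+(\eta/B)G'\big),\qquad\bar f=\sum_aq_aF_a,\qquad D_a=F_a-\bar f,$$
$$\Delta_g(x)=f(\alpha x+\sigma g)-\bar f(x),\qquad Z=\mathbb Ee^{\Delta_G},\qquad Z_0=\sum_aq_ae^{D_a}.$$
By (5), the extra smoothing changes $F_a$ by at most $\eta$. Concentration along $V^\perp$ and the choice of grid then give $|\log(Z/Z_0)|\le3\eta$. Hence
$$|1-Z/Z_0|\le e^{-B^2}.$$
Also $|D_a|\le C_B$, and (5) gives
$$|\Delta_g|\le R(g):=\int(|w\cdot g|+3)\,d|\nu|.$$
By Jensen's inequality, $\mathbb Ee^{4R(G)}\le e^{CB^2}$.

*Step 2: removing the true denominator.* Put $r_0=\lceil L/B^2\rceil$. Up to a uniform error $Be^{-L}$, the function $u_{t,j}$ equals
$$u_{t,j}\big(1-(1-Z/Z_0)^{r_0}\big)=\frac\alpha\sigma\sum_{r=1}^{r_0}(-1)^{r-1}\binom{r_0}{r}Z_0^{-r}\,\mathbb E\Big[G_j^1\exp\sum_{l\le r}\Delta_{G^l}\Big].\tag{10}$$
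Here the $G^l$ are independent, and we used Lemma 1. Since $\sum_a q_aD_a=0$, we have $Z_0\ge1$. Moreover,
$$\mathbb E\big[|G_j^1|e^{2\sum_lR(G^l)}\big]\le e^{CB^2r_0}\le e^{CL}.$$
We may therefore restrict each expectation to the event $\sum_lR(G^l)\le CL$, at a total uniform cost of $e^{-L}$.

*Step 3: expanding the coarse denominator.* For $z\in\mathbb C^J$, let
$$\Phi(z)=\Big(\sum_aq_ae^{z_a-q\cdot z}\Big)^{-1}.$$
Then $Z_0^{-1}=\Phi(D)$. When $\|\operatorname{Im}z\|_\infty\le1/2$, Jensen's inequality shows that the sum has real part at least $\cos1$. So $\Phi$ is holomorphic and bounded by 2 there.

Let $\chi$ be the indicator of $[-2L,2L]^J$ convolved with $\pi^{-J/2}e^{-z\cdot z}$. For $L\ge C_B$, we have $|1-\chi(D)|\le2Je^{-L^2}$. A contour shift gives
$$|\widehat{\Phi^r\chi}(\omega)|\le2^r(8L)^Je^{-\|\omega\|_1/2}.$$
Since $J\le C_B$, the factor $(8L)^J$ is $e^{o(L)}$. Apply Fourier inversion in (10) and discard the frequencies with $\|\omega\|_1>CL$.

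It follows that $u_{t,j}$ is uniformly within $CBe^{-L}$ of a mixture, of total variation at most $e^{CL}$, of functions $e^F$ with
$$F=\sum_{l\le r}\Delta_{g^l}+\mathrm i\sum_a\omega_a'F_a,\qquad r\le r_0,\quad\|\omega'\|_1\le CL,\quad\operatorname{Re}F\le CL.\tag{11}$$

*Step 4: the curvature of $F$.* Let $\Psi(z)=\mathbb E(z+G_1)^+$. It extends to an entire function with $|\Psi''(a+\mathrm iy)|\le e^{y^2/2}$, and $0\le\Psi'\le1$ on $\mathbb R$. The remainder $z^+-\Psi(z)$ has Fourier transform $-(1-e^{-\xi^2/2})/\xi^2$, so its Wiener norm is finite.

By (5), each function $x\mapsto f(\alpha x+y)$ is the sum of two parts. The first is a mixture of mass at most $B$ whose directions and profiles are allowed in Lemma 4. The second has Wiener norm at most $CB$. Averages over $y$ split in the same way.

This splitting charges $CBr_0\le CL$ to the first sum in (11). It charges $CBL$ to the second, which is at most $C\kappa L$ when $t\le1$.

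For $t>1$, we treat the second sum differently. Put $s_w=(\sigma^2|w_\perp|^2+\eta^2/B^2)^{1/2}\le2$. A neuron of $F_a$ equals
$$s_w\Psi\Big(\frac{\alpha w\cdot x+b'}{s_w}\Big)=\alpha^2s_w\,\psi\Big(\frac w{s_w}\cdot x\Big),\qquad\psi(z)=\alpha^{-2}\Psi(\alpha z+b'/s_w).$$
The profiles $\pm\mathrm i\psi$ are allowed in Lemma 4, because their derivatives on $\mathbb R$ are purely imaginary. The vector $w/s_w$ has norm at most $B/\eta$ and distance at most $1/\sigma\le2$ from $V$. The second sum thus has mass at most $C\alpha^2BL$, with no remainder.

In both cases $F=F^{(1)}+F^{(2)}$, where $\|F^{(2)}\|_W\le C\kappa L$ and $F^{(1)}$ satisfies the hypotheses of Lemma 4 with $K=C_B$. Apply that lemma with $N$ a sufficiently large absolute multiple of $\kappa L$. Multiply by $e^{F^{(2)}}$ and integrate over the mixture. ∎

We now pass from plane waves to neurons. Let $\Lambda$ be either the hat function $(1-|z|)^+$, which uses three ReLUs, or $\tanh(z+1)-\tanh(z-1)$. Both are even, and $c_\Lambda=\int\Lambda(z)\cos z\,dz>0$. Consequently,
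$$\cos(z+\phi)=c_\Lambda^{-1}\int\Lambda(z-b)\cos(b+\phi)\,db.\tag{12}$$
For a set $I$ of coordinates, let $E_I$ denote Gaussian conditional expectation given $x_I$.

**Lemma 6.** Under the hypotheses of Lemma 5, $E_Iu_{t,j}$ is within $CBe^{-L}$ in $L^2(\gamma)$ of a real mixture of functions $\Lambda(w\cdot x+b)$. Every $w$ is supported on $I$. The total variation of the mixture and all its parameters are bounded by $e^{C\kappa L}$.

*Proof.* Put $h=e^{-6L}$. The Hermite expansion and Lemma 1 give
$$\|u_{t,j}-P_hu_{t,j}\|_\gamma\le\sqrt h\,\|\nabla u_{t,j}\|_\gamma\le e^{-L}.$$
Apply the contraction $E_IP_h$ to $\operatorname{Re}\tilde u$. The operator $P_h$ damps the frequency $\omega$ by $e^{-\sigma_h^2|\omega|^2/2}$, so frequencies above $e^{C\kappa L}$ can be dropped. The operator $E_I$ restricts frequencies to $I$ without increasing the Wiener norm.

Finally, restricting (12) to $|b|\le R$ causes an error at most $C(1+|z|)/R$. Take $R=e^{C\kappa L}$ with $C$ large. ∎

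*Proof of Theorem 1.* Apply Lemma 6 with all coordinates and $L=2\log(1/\epsilon)$. By Lemma 2, the error in $L^2(p_t)$ is $\exp(-L+O_B(\sqrt L))\le\epsilon/2$. Sampling $m$ hat functions from the mixture adds expected squared error at most $e^{C\kappa L}/m$. ∎

*Proof of Proposition 3.* Put $L=\log(1/\epsilon)$ and $R=L^{2/3}$. Call a quantity *moderate* if it is at most $e^{C_{B,t}R}$, and *negligible* if it is at most $e^{-c_{B,t}R^2}$.

Normalize $f(0)=0$, so that its profiles are $(z+b)^+-b^+$. Replace each profile by a 1-Lipschitz function that agrees with it on $[-R,R]$ and vanishes outside $[-2R,2R]$. By the inequality $\|g\|_W^2\le C\|g\|_{L^2(\mathbb R)}\|g'\|_{L^2(\mathbb R)}$, the resulting $\tilde f$ has $\|\tilde f\|_W\le CBR$. Thus $\|e^{\tilde f}\|_W$ is moderate. The $L^4(\gamma)$ norm of $f-\tilde f$ is negligible, and by concentration so is $\|e^f-e^{\tilde f}\|_\gamma$.

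The operators $P_t$ and $\partial_jP_t$ are bounded on $L^2(\gamma)$ and damp frequencies at a Gaussian rate. Hence $Z=P_te^f$ and $Z_j=\partial_jZ$ are within negligible distance of functions with moderate Wiener norm and frequencies at most $R$. Apply (12) with the hat function, restricted to $|b|\le R^2+1$, and sample $m$ terms. This gives two-layer networks $\hat Z,\hat Z_j$ with moderate supremum norms. Their errors are at most a moderate multiple of $m^{-1/2}$ plus a negligible term.

We have $|Z_j|\le BZ$, and $|\log Z|\le2BR$ outside a set of negligible measure. Extend the quotient $(z,z')\mapsto z'/z$ from this range to a smooth compactly supported function. The extension can be chosen with moderate support radius and moderate derivatives up to order five. Its second Fourier moment is then moderate.

Barron's theorem for ReLU networks (Barron, 1993; Klusowski and Barron, 2018) approximates a function on a ball, in $L^2$ of any probability measure, at the rate $m^{-1/2}$. The constant and the norm of the network are polynomial in the radius and the Fourier moments up to order two. Apply it to the extended quotient and the law of $(\hat Z,\hat Z_j)$.

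The composition has three layers and moderate supremum norm. Its distance from $u_{t,j}=Z_j/Z$ is at most a moderate multiple of $m^{-1/2}$ plus a negligible term. Lemma 2 shows that $m=\lceil\epsilon^{-2}e^{L^{3/4}}\rceil$ suffices. ∎

## D Proof of the lower bound

**Lemma 7.** Every real Schwartz function has finite norm in the sense of Assumption 1.

*Proof.* Let $F$ be Schwartz, put $D=x\cdot\nabla$, and set $F_1=(D+1)(D+2)(D+3)F$. Taylor's formula for $\lambda\mapsto\lambda^3F(\lambda x)$ gives
$$F(x)=\tfrac12\int_0^1(1-\lambda)^2F_1(\lambda x)\,d\lambda.$$
By Fourier inversion, $F$ is a mixture with Schwartz density of the functions $\chi(\omega\cdot x)$, where $\chi(z)=\frac12\int_0^1(1-\lambda)^2e^{\mathrm i\lambda z}d\lambda$.

Three integrations by parts give $\chi''(z)=O(|z|^{-3})$, and $\chi,\chi'$ vanish at infinity. Therefore $\chi(\omega\cdot x)=\int\chi''(b)(\omega\cdot x-b)^+db$, which has norm at most $C(1+\|\omega\|_1)$. Take real parts. ∎

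Apply this to $b$ and to $s\otimes\varphi\otimes\varphi$. It shows that (4) satisfies Assumption 1 when $A=cB$.

**Lemma 8.** Let $\tau:\mathbb R^2\to\mathbb C$ be smooth, with $|\tau|=1$ and $\|\nabla\tau\|_\gamma<\infty$. Suppose its integral operator on $L^2(\gamma)$ has norm at most $\varrho$. Put $T(x,x')=\prod_{i\le k}\tau(x_i,x_i')$. If $g$ is a sum of $m$ square-integrable ridge functions on $\mathbb R^{2k}$, then
$$|\langle g,T\rangle_\gamma|\le\|g\|_\gamma\big(\sqrt{m(k^2+1)}\,\varrho^k+C_\tau k^{-1/2}\big).$$

*Proof.* Let $\Pi$ be the projection onto Hermite degree at most $k^2$ in $x$. A ridge function depends on $x$ through one linear form. Its image under $\Pi$, viewed as a kernel in $(x,x')$, therefore has rank at most $k^2+1$. So $\Pi g$ has nuclear norm at most $\sqrt{m(k^2+1)}\,\|g\|_\gamma$, while $T$ has operator norm at most $\varrho^k$.

Also $\|T-\Pi T\|_\gamma^2\le k^{-2}\|\nabla_xT\|_\gamma^2\le C_\tau/k$. Now write $\langle g,T\rangle=\langle\Pi g,T\rangle+\langle g,T-\Pi T\rangle$. ∎

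*Proof of Theorem 2.* Use (4) and write $z=(x,x')$. Asymptotic notation refers to $k\to\infty$ with $B,t$ fixed.

*Step 1: the partition function.* Let $\mu$ be the probability measure proportional to $e^{Ab(y)-y^2/(2\sigma^2)}dy$, and put $w=\alpha x_0/\sigma^2$. Integrating out the pairs gives
$$u_{t,0}(x_0,z)=\frac\alpha{\sigma^2}\frac{Z_z'(w)}{Z_z(w)}-\frac{\alpha^2}{\sigma^2}x_0,\qquad Z_z(w)=\int e^{wy+\Xi(y,z)}\mu(dy),\tag{13}$$
where
$$\Xi(y,z)=\sum_i\log P_t\big[e^{(A/k)s(y)\,\varphi\otimes\varphi}\big](x_i,x_i').$$
The cumulant expansion gives, uniformly in $y$ and $z$,
$$\Xi=s(y)\zeta+s(y)^2v+O(k^{-2}),\qquad\zeta=\frac{A\alpha^2}k\sum_i\varphi_\alpha(x_i)\varphi_\alpha(x_i').$$
Here
$$\varphi_\alpha(x)=\alpha^{-1}P_t\varphi(x)=(2-\alpha^2)^{-3/2}\,x\,e^{-\alpha^2x^2/(4-2\alpha^2)},$$
and $kv$ is the average over the pairs of a fixed bounded function. Under $z\sim\gamma$, $kv$ converges in probability to a constant. Since $\varphi_\alpha$ is odd, $\sqrt k\,\zeta$ converges in law to a centered Gaussian.

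Define
$$Z(w,\zeta,v)=\int e^{wy+\zeta s(y)+vs(y)^2}\mu(dy).$$
Then $Z_z(w)=Z(w,\zeta,v)+O(k^{-2})$ uniformly for $|w|\le10$.

*Step 2: locating a zero.* Fix a neighborhood of $\{\pm1\}$. Outside it, $b\le1-\delta$ for some $\delta>0$. Compare with a small interval around 1 on which $b\ge1-\delta/2$. The integral of $e^{10|y|}d\mu$ outside the neighborhood is then at most $C'e^{-A\delta/2+2/\sigma^2}$, where $C'$ depends only on the neighborhood. This is small when $A\sigma^2$ is large.

The measure $\mu$ is even, and $s=\pm1$ near $\pm1$. So for any small absolute $\eta$, the condition $B\sigma^2\ge C$ ensures
$$|e^{-v}Z(w,\zeta,v)-\cosh(w+\zeta)|\le\eta\,e^{|\operatorname{Re}\zeta|}\qquad(|w|\le10,\ |v|\le1,\ \zeta\in\mathbb C).\tag{14}$$
For $|\zeta|\le6$, Rouché's theorem gives a simple zero $w_*(\zeta,v)$ within $C\eta$ of $\mathrm i\pi/2-\zeta$. It is the only zero nearby, and it is holomorphic in $(\zeta,v)$.

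Put $\vartheta(w)=\mathrm iw-w^2/(2\pi)$ and $\Theta=\vartheta(w_*)$. Then
$$\Big|\Theta(\zeta,v)+\frac{3\pi}8+\frac{\mathrm i\zeta}2+\frac{\zeta^2}{2\pi}\Big|\le C\eta.$$
By Cauchy's estimate, the first two $\zeta$-derivatives of this difference obey the same bound for $|\zeta|\le5$.

Because $\mu$ is even and $s$ is odd, $\Theta(-\bar\zeta,0)=\overline{\Theta(\zeta,0)}$. For small $\eta$, this has three consequences:

- $\Theta_0=\Theta(0,0)$ is real and lies in $(-1.3,-1)$;
- $\partial_\zeta\Theta(0,0)=-\mathrm i\lambda$ with $\lambda\in(1/3,1)$, and $\partial_\zeta^2\Theta(0,0)$ is real and negative;
- $\operatorname{Re}\Theta(\zeta,0)$ is even and concave on $[-5,5]$, hence at most $\Theta_0$ there.

*Step 3: extracting the residue.* Put $\omega=k/(\lambda A\alpha^2)$ and
$$I(z)=\frac{e^{-\omega\Theta_0}}{2\pi\mathrm i}\int_{-6}^6\frac{Z_z'(w)}{Z_z(w)}e^{\omega\vartheta(w)}\,dw.$$
Consider the rectangle with vertices $\pm R$ and $\pm R+\mathrm i\pi$. Take $R=6$ if $|\zeta|\le5$, and $R=4$ otherwise.

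On its boundary, and on $[-6,6]$, we have $|\cosh(w+\zeta)|\ge ce^{|\zeta|}$. By (14), $Z_z'/Z_z$ is bounded there for large $k$. By Rouché's theorem, the rectangle contains no zero of $Z_z$ if $|\zeta|>5$. Otherwise it contains exactly one, at $w_*(\zeta,v)+O(k^{-2})$.

We have
$$\operatorname{Re}\vartheta(a+\mathrm iy)=-y+(y^2-a^2)/(2\pi).$$
This is at most $-\pi/2$ on the top side, on the vertical sides, and on the real segments $4\le|w|\le6$. Since $\Theta_0>-\pi/2$, the residue theorem yields, uniformly in $z$,
$$I(z)=\mathbf 1_{\{|\zeta|\le5\}}\exp\big(\omega(\Theta(\zeta,v)-\Theta_0)+O(1/k)\big)+o(1).$$
As $\omega v=O(1)$, Step 2 shows that $I$ is bounded uniformly in $z$ and $k$.

Set
$$T=e^{-\mathrm i\omega\lambda\zeta}=\prod_i\tau_\alpha(x_i,x_i'),\qquad\tau_\alpha(x,x')=e^{-\mathrm i\varphi_\alpha(x)\varphi_\alpha(x')}.$$
Taylor expansion gives, in probability,
$$I\bar T=\exp\big(\tfrac12\omega\zeta^2\,\partial_\zeta^2\Theta(0,0)+\omega v\,\partial_v\Theta(0,0)\big)+o(1).$$
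The first term in the exponent is real and converges in law. The second converges to a constant. By boundedness,
$$\lim_{k\to\infty}\langle I,T\rangle_\gamma\ne0.\tag{15}$$

*Step 4: counting ridge functions.* The kernel $\tau_\alpha$ has Hilbert–Schmidt norm one. It is continuous, nonconstant and equal to one on the axes, so it does not have rank one. Its operator norm is therefore less than one. That norm is continuous in $\alpha\in[0,1]$, so it is at most an absolute constant $\varrho<1$.

Suppose a sum $g$ of $m$ ridge functions satisfies $\|g-u_{t,0}\|_{p_t}\le e^{-2\omega}$. Since $|f|\le2A$, its error in $L^2(\gamma)$ is $O(e^{-2\omega})$. Use (13) to express $I$ through $u_{t,0}$, and replace $u_{t,0}$ by $g$.

The integration is over a fixed bounded interval of $x_0$, and $|e^{\omega\vartheta}|\le1$ on it. The result $\tilde g$ is thus a sum of $m+1$ square-integrable ridge functions of $z$, and
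$$\|\tilde g-I\|_\gamma=O(e^{-2\omega-\omega\Theta_0})\to0.$$
By (15) and Lemma 8, $(m+1)(k^2+1)\varrho^{2k}$ stays bounded away from zero. Hence $m\ge e^{cd}$ for large $k$. Finally, $2\omega\le Cd/(Be^{-2t})$. ∎

## E Optimization and generalization error of the score estimate

Call $e\tanh(w\cdot x+b)$ a *$k$-sparse neuron* if $e$ is a signed coordinate vector, $w$ has at most $k$ nonzero entries, and $\|(w,b)\|_\infty\le N/2$. Let $\mathcal M(k,A)$ be the set of mixtures of such neurons with mass at most $A$.

Consider $d\theta_s=-\nabla U(\theta_s)\,ds+\sqrt2\,dW_s$, started from $\pi_0$. Let $\bar\mu$ be its law at a uniform time in $[0,S]$.

**Lemma 9.** Suppose $N$ is large, $|x^a|,|y^a|\le N$ for all $a$, and $\tau:=(C_1k\log N/\beta)^{1/2}\le1$. Then:

1. the output law of (3) is within $1/N$ of $\bar\mu$ in total variation;
2. $\mathrm{KL}(\bar\mu\|\pi_0)\le\beta(\mathbb E_{\pi_0}\widehat{\mathcal L}-\mathbb E_{\bar\mu}\widehat{\mathcal L})$;
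3. $\mathbb E_{\bar\mu}\widehat{\mathcal L}\le\widehat{\mathcal L}(u^*)+CA\tau+1/N$ for every $u^*\in\mathcal M(k,A)$.

*Proof.* *Step 1: discretization.* The network is linear in $v$, so $v\cdot\nabla_vU\ge-\beta N^2/2$. The gradient and Hessian of $U$ are bounded by $N^C(1+|v|^2)$. By Itô's formula, the diffusion does not explode and $\mathbb E|v_s|^8\le S^C$ for $s\le S$.

Girsanov's theorem bounds the relative entropy of the diffusion with respect to the interpolated scheme (3) by
$$\tfrac14\,\mathbb E\int_0^S\big|\nabla U(\theta_s)-\nabla U(\theta_{\eta\lfloor s/\eta\rfloor})\big|^2ds\le S^C\eta.$$
Pinsker's inequality gives part 1 when $C_2$ is large.

*Step 2: entropy.* Let $\pi\propto e^{-U}$, and let $\mathcal I$ denote Fisher information relative to $\pi$. The laws $\mu_s$ of the diffusion satisfy the entropy dissipation inequality (Bakry et al., 2014, §5.2):
$$\mathrm{KL}(\mu_s\|\pi)+\int_0^s\mathcal I(\mu_r)\,dr\le\mathrm{KL}(\pi_0\|\pi).$$
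By convexity, $\mathrm{KL}(\bar\mu\|\pi)\le\mathrm{KL}(\pi_0\|\pi)$, which is part 2.

Under $\pi_0$, the coordinates are independent and centered, with variance at most $\rho^2$. Hence $\mathbb E_{\pi_0}\widehat{\mathcal L}\le\widehat{\mathcal L}(0)+1\le2N^2$. Using also the convexity of $\mathcal I$, we get
$$\mathbb E_{\bar\mu}\widehat{\mathcal L}\le2N^2,\qquad\mathrm{KL}(\bar\mu\|\pi_0)\le2N^3,\qquad\mathcal I(\bar\mu)\le2N^3/S.\tag{16}$$

*Step 3: correlation with sparse neurons.* Let $\operatorname{cor}(u)$ be the supremum of
$$\frac1n\sum_a(y^a-u(x^a))\cdot\phi(x^a)$$
over $k$-sparse neurons $\phi$. We claim that
$$\bar\mu\{\operatorname{cor}(u_\theta)>2\tau\}\le6N^{-4}.\tag{17}$$

Call neuron $i$ *dormant* if its parameters $\theta_i$ lie in the box
$$\mathcal D=\{\|v_i\|_\infty\le N^{-10},\ \|(w_i,b_i)\|_\infty\le N\}.$$
Under $\pi_0$, the probability that no neuron is dormant is at most $e^{-m}$. By (16) and the entropy inequality, its probability under $\bar\mu$ is at most $(2N^3+1)/m\le3N^{-4}$. Also $\bar\mu\{\widehat{\mathcal L}>N^6\}\le2N^{-4}$.

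Let $\mathcal A_i$ be the event that neuron $i$ is dormant, $\widehat{\mathcal L}\le N^6$, and $\operatorname{cor}(u_\theta)>2\tau$. It suffices to prove $\bar\mu(\mathcal A_i)\le N^{-11}$.

On $\mathcal A_i$, the network $u^-$ without neuron $i$ satisfies
$$\widehat{\mathcal L}(u^-)\le4N^6,\qquad\operatorname{cor}(u^-)>\tau.\tag{18}$$
Fix the other neurons subject to (18). Choose a $k$-sparse neuron $\phi=e\tanh(w^*\cdot x+b^*)$ with correlation above $\tau$. Put
$$V(\theta_i)=\beta\big(\widehat{\mathcal L}(u_\theta)-\widehat{\mathcal L}(u^-)\big).$$
Then $|V|\le1$ on $\mathcal D$.

Let $\mathcal T\subset\mathcal D$ be the cube of radius $N^{-10}$ around $(0,w^*,b^*)$. The one-neuron prior $\pi_0^i$ gives it mass at least $N^{-Ck}$. Indeed, the zero coordinates together contribute at least $1/2$, and each other coordinate contributes at least $N^{-C}$.

Translate $\mathcal T$ by $re$ in the output weights, where $0\le r\le\tau$. On the data, the neuron then differs from $r\phi$ by at most $3N^{-17/2}$. This discrepancy changes $V$ by at most one. Moreover,
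$$\widehat{\mathcal L}(u^-+r\phi)-\widehat{\mathcal L}(u^-)\le-2r\tau+r^2.$$
Thus $V\le1$ on every translate, and $V\le1-\beta\tau^2$ on the last one. The translations change the prior density by a factor at most $N^C$.

Each factor of $\pi_0^i$ restricted to $\mathcal D$ lives on an interval of length at most $2N$, with density ratio at most $N^C$. By tensorization, the restriction has Poincaré constant at most $N^C$. Therefore, for locally $H^1$ functions $g$,
$$\int_{\mathcal D}g^2d\pi_0^i\le N^{Ck}\Big(\int_{\mathcal D}|\nabla g|^2d\pi_0^i+\int_{\mathcal T}g^2d\pi_0^i\Big).$$
On $\mathcal T$, use
$$g(\theta_i)^2\le2g(\theta_i+\tau e)^2+2\int_0^\tau|\nabla g(\theta_i+re)|^2dr.$$
Together with the bounds on $V$, this gives
$$\int_{\mathcal D}g^2e^{-V}d\pi_0^i\le N^{Ck}\int\big(|\nabla g|^2+e^{-\beta\tau^2}g^2\big)e^{-V}d\pi_0^i.$$

The measure $e^{-V}\pi_0^i$ is proportional to the conditional law of $\theta_i$ under $\pi$. Take $g=\sqrt{d\bar\mu/d\pi}$ and integrate over the other neurons subject to (18). Since $e^{-\beta\tau^2}=1/S$,
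$$\bar\mu(\mathcal A_i)\le N^{Ck}\big(\mathcal I(\bar\mu)+1/S\big)\le N^{-11}$$
when $C_1$ is large. This proves (17).

We have $\operatorname{cor}^2\le\widehat{\mathcal L}$ and $\tau\ge N^{-1/2}$. So (16), (17) and Cauchy–Schwarz give $\mathbb E_{\bar\mu}\operatorname{cor}\le6\tau$.

*Step 4: rescaling the output layer.* Let $\psi(z)=z^3/(z^2+\rho)$, applied coordinatewise. Then $|z-\psi(z)|\le\sqrt\rho/2$. For an output weight $z$,
$$\psi'(z)-\psi(z)\,\partial_z\mathrm{pen}\le\frac{z^2}{z^2+\rho}\Big(3-\frac{4z^2}{z^2+\rho^2}\Big)\le9\rho.$$
Apply Itô's formula to the nonnegative function $\sum_l\int_0^{v_l}\psi$. Its initial mean is at most $md\rho^2$. Since $\beta,S\ge1$, we obtain
$$\mathbb E_{\bar\mu}[\psi(v)\cdot\nabla_v\widehat{\mathcal L}]\le10md\rho.$$
Also $|\nabla_{v_i}\widehat{\mathcal L}|\le2\widehat{\mathcal L}^{1/2}$. Hence
$$\mathbb E_{\bar\mu}[v\cdot\nabla_v\widehat{\mathcal L}]\le10md\rho+m\sqrt{d\rho}\;\mathbb E_{\bar\mu}\widehat{\mathcal L}^{1/2}\le1/N.$$

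Convexity of $u\mapsto\widehat{\mathcal L}(u)$ gives
$$\widehat{\mathcal L}(u_\theta)-\widehat{\mathcal L}(u^*)\le v\cdot\nabla_v\widehat{\mathcal L}+2A\operatorname{cor}(u_\theta).$$
Taking expectations proves part 3. ∎

*Proof of Theorem 4.* The hypothesis on $t$ gives $\sigma\ge\epsilon$.

*Step 1: a sparse comparison network.* Assumption 1 gives $\sum_j\|\partial_jf\|_\infty\le B$. Let $I$ index the $\min(k,d)$ largest terms. Then $\sum_{j\notin I}\|\partial_jf\|_\infty^2\le B^2/k$.

The Jacobian of $u_t$ is symmetric. So Lemma 1 and the Gaussian Poincaré inequality give
$$\|u_t-E_Iu_t\|_\gamma^2\le\sum_{j\notin I}\|\nabla u_{t,j}\|_\gamma^2\le\frac{4B^4}{k\sigma^2}\le4B^4\epsilon^4.$$
The output coordinates outside $I$ have total norm at most $B/\sqrt k$, and we replace them by zero. For $j\in I$, apply Lemma 6 with tanh neurons and $L=6\log(1/\epsilon)$.

By Lemma 2, we obtain $u^*\in\mathcal M(k,A)$ with
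$$A\le\epsilon^{-C\kappa},\qquad\|u^*-u_t\|_{p_t}^2\le\epsilon^3.$$
Since $n\ge\log^8d$, we have $\tau^2\le Ckn^{-1/8}$. A large enough constant in the sample size therefore ensures $\tau\le1$ and $A\tau\le\epsilon^3$. It also ensures that the parameters of $u^*$ are at most $N/2$.

*Step 2: bounded data.* By Lemma 1,
$$\mathbb E(|x^a|+|y^a|)^8\le(CB^2d/\epsilon^2)^4\le nd^4.$$
So the data condition of Lemma 9 fails with probability at most $N^{-4}$. Define $\mu=\bar\mu$ when the condition holds, and $\mu=\pi_0$ otherwise. Below, $\mathbb E$ averages over the data and over $\theta\sim\mu$.

Put $\mathcal E(\theta)=\widehat{\mathcal L}(u_\theta)-\widehat{\mathcal L}(u_t)$. By Cauchy–Schwarz, the failure event contributes at most $C/N$ to $\mathbb E\widehat{\mathcal L}(u_\theta)$. Lemma 9 then gives
$$\mathbb E\mathcal E\le\|u^*-u_t\|_{p_t}^2+CA\tau+C/N\le C\epsilon^3.\tag{19}$$

*Step 3: generalization.* In the notation of Lemma 1, $y^a=(\alpha/\sigma)\Gamma^a$. Put $\lambda=n^{-2/3}/4$, which is at most $\sigma^2/(16B^2)$. For fixed $\theta$, write $D=u_\theta-u_t$. Lemma 1 gives
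$$\mathbb E\big[e^{-\lambda(|u_\theta(x)-y|^2-|u_t(x)-y|^2)}\,\big|\,x\big]\le e^{-\lambda|D(x)|^2/2}.$$
Define $\mathcal R(\theta)=\int\min\{|D|^2,1/\lambda\}\,dp_t$. Since $e^{-z/2}\le1-\min(z,1)/4$ for $z\ge0$, independence shows that $\exp(\lambda n(\mathcal R/4-\mathcal E))$ has mean at most one for each $\theta$.

Put $K=\mathbb E\,\mathrm{KL}(\mu\|\pi_0)$, which is finite by (16). The variational formula for entropy gives
$$\tfrac14\mathbb E\mathcal R\le\mathbb E\mathcal E+K/(\lambda n).\tag{20}$$
Part 2 of Lemma 9 and (20) imply
$$K\le\beta(B^2+1)-\beta\,\mathbb E\mathcal E\le2\beta B^2+4n^{-1/12}K.$$
Hence $K\le4\beta B^2$. By (19) and (20), $\mathbb E\mathcal R\le C\epsilon^3$.

*Step 4: removing the truncation.* We have $\log\mathbb E_{\pi_0}e^{\|v\|_1}\le Cmd\rho\le1$, so $\mathbb E\|v\|_1\le K+1$. Thus $\|v\|_1\le n^{1/3}$ except with probability $5B^2n^{-1/12}$. On that event $|D|^2\le1/\lambda$ everywhere, so $\mathcal R=\|D\|_{p_t}^2$.

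Using part 1 of Lemma 9, the expectation in the theorem is at most
$$C\epsilon^3+\epsilon^{-2}\big(5B^2n^{-1/12}+2/N\big)\le\epsilon^2.\qquad∎$$

## F Distribution estimation

*Proof of Proposition 5.* The reverse process has drift $-x+2u_t(x)$. The scheme (2) solves the equation in which $u_t$ is replaced by $\hat u_i$, frozen at the start of each step. Girsanov's theorem gives
$$\mathrm{KL}(p\|\hat p)\le\mathrm{KL}(p_{Mh}\|\gamma)+\sum_{i=1}^M\int_{(i-1)h}^{ih}\mathbb E|u_t(X_t)-\hat u_i(X_{ih})|^2dt.$$
By the Gaussian log-Sobolev inequality, the first term is at most $B^2e^{-2Mh}/2\le B^2\epsilon^2$.

By Lemma 1 and the Markov property, $e^tu_t(X_t)$ is a reverse martingale bounded by $B$. Its increments are orthogonal, so
$$\sum_i\int_{(i-1)h}^{ih}\mathbb E|u_t(X_t)-u_{ih}(X_{ih})|^2dt\le CB^2h.$$
Since $\mathrm{TV}^2\le\min(\mathrm{KL},1)$ and $h=\epsilon^2$,
$$\mathrm{TV}(p,\hat p)^2\le CB^2\epsilon^2+2h\sum_{i=1}^M\min\{\|\hat u_i-u_{ih}\|_{p_{ih}}^2,\ \epsilon^{-2}\}.$$
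We have $\kappa\le2B$ at every time, so Theorem 4 bounds the expectation of the right side by $CB^2\epsilon^2+2hM\epsilon^2$. This is at most $C\epsilon^2\log(1/\epsilon)$ for $\epsilon\le\epsilon_0(B)$. ∎
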